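# Higher-Order MSL Constraints Beyond the Horn Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jochems, Jones and Ramsay lifted monadic shallow linear (MSL) Horn clauses to higher-order logic. They showed that provability is decidable, and placed order-$n$ MSL between $(n-1)$-EXPTIME and $(n+1)$-EXPTIME. We work with the term semantics, which corresponds to their proof system, and remove the Horn restriction: a conclusion may be a disjunction, provided that no variable occurs in it twice. For each fixed $n\ge1$, satisfiability with symbols of order at most $n$ is $n$-NEXPTIME-complete, and it is $n$-EXPTIME-complete for Horn clauses. We also relax the monadic restriction. If predicates of prescribed types may take parameters beside their pattern-matched argument, then satisfiability is decidable exactly when an associated graph on types is acyclic. For monadic clauses with quantifier-free bodies, our complexity results also hold under the standard semantics. A single existential quantifier, however, makes satisfiability under that semantics undecidable at order two, contrary to a completeness claim in the original paper.

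## 1 Introduction

A constraint-based program analysis turns a question about a program into a formula and passes it to a solver. The designer of such an analysis needs to know what the formulas may express without losing decidability, and how much it costs to solve them.

We study both questions for higher-order MSL constraints, which were designed for programs with first-class procedures. We enlarge the decidable class in two directions and obtain matching upper and lower complexity bounds.

### 1.1 Higher-order MSL constraints

A first-order Horn clause is *monadic shallow linear* if its predicates are unary and its head, if any, has the form $P(x)$ or $P(f(x_1,\dots,x_k))$ with distinct variables. The body is unrestricted. Weidenbach [1999] proved the class decidable. Goubault-Larrecq [2005] connected it with the class $\mathcal H1$ of Nielson, Nielson and Seidl [2002].

Jochems, Jones and Ramsay [2023], henceforth JJR, allowed constructors and predicates of higher type. A typical clause of their class HOMSL($\omega$) is
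$$\mathsf V\,(f\,(g\,x))\Rightarrow \mathsf V\,(\mathsf{comp}\,f\,g\,x).$$
Their main result is a resolution-based decision procedure. For order-$n$ constructors and unary first-order predicates, they obtain $(n-1)$-EXPTIME-hardness and an $(n+1)$-EXPTIME upper bound, and they leave a tighter bound open [JJR, Section 7]. Their class contains only Horn clauses, and a predicate that inspects a constructor can have no other argument.

### 1.2 Contributions of this paper

In contributions I–III, variables range over closed applicative terms. For Horn clauses, unsatisfiability under this *term semantics* is the provability problem of JJR.

**I. Decidability without the Horn restriction.** We allow a disjunction of heads, provided that no variable occurs in it twice. Bodies may be arbitrary positive formulas, with both quantifiers at any type. Satisfiability remains decidable. Moreover, there are only finitely many minimal models, and each is a regular tree language (Theorem 3.1).

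**II. Exact complexity.** Fix $n\ge1$, and let all constructors and predicates have order at most $n$. Satisfiability is $n$-NEXPTIME-complete in general and $n$-EXPTIME-complete for Horn clauses (Theorem 4.1). The latter closes the gap left by JJR. The Horn lower bound is in substance due to Kobayashi and Ong [2011].

**III. A dichotomy for non-monadic heads.** We allow heads $P\,(c\,\bar x)\,\bar y$ with extra parameters $\bar y$, and call the type of such a predicate $P$ a *mode*. Every set of modes determines a graph on types. For a set containing the monadic mode $\iota\to o$, satisfiability is decidable if the graph is acyclic. Otherwise it is undecidable, even for quantifier-free Horn clauses (Theorem 5.1). Contribution I and the upper bounds of II hold in every acyclic case, with order replaced by a measure that we call rank.

**IV. The standard semantics.** The term semantics agrees with the standard semantics on the satisfiability of quantifier-free monadic instances (Theorem 6.1). JJR state that their proof system is also complete in the presence of existential quantifiers, but this is incorrect. Horn clauses of order two with one existential quantifier encode satisfiability in full second-order logic (Theorem 6.2).

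### 1.3 Wider significance

Horn procedures construct a least model, and disjunctive clauses need not have one. We start instead from an arbitrary model and record which intersection types each symbol satisfies in it. These finitely many facts generate a model contained in the original one.

This separates the roles of the restrictions. Acyclicity makes the set of intersection types finite, and linearity ensures that the generated interpretation is a model. The Horn property is needed only to make the search deterministic.

### 1.4 Outline

Section 2 defines the constraints. Section 3 represents their models by type environments, and Section 4 derives the decision procedures and their complexity. Section 5 proves the dichotomy, and Section 6 treats the standard semantics. Section 7 discusses related work. Proofs omitted from the main text are in the appendices.

## 2 Disjunctive Higher-Order MSL Formulas

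We keep the types and terms of JJR and enlarge the class of clauses.

**Definition 2.1 (Types).** *Constructor types* $\gamma$ and *predicate types* $\rho$ are given by
$$\gamma::=\iota\mid\gamma\to\gamma\qquad\qquad \rho::=o\mid\gamma\to\rho\mid\rho\to\rho .$$
The letters $\sigma,\tau$ range over both kinds. Base types have order $0$, and $\mathrm{ord}(\sigma\to\tau)=\max(\mathrm{ord}(\sigma)+1,\mathrm{ord}(\tau))$.

**Definition 2.2 (Terms, clauses and instances).** A *signature* is a finite set of typed *symbols* $\xi$, each a constructor $c:\gamma$ or a predicate $P:\rho$. *Terms* are built from symbols and variables by well-typed application. *Atoms* $A$ are terms of type $o$. *Goals* are given by
$$G::=A\mid\mathsf{true}\mid\mathsf{false}\mid G\wedge G\mid G\vee G\mid\exists x{:}\tau.\,G\mid\forall x{:}\tau.\,G.$$
A *head* is an atom $P\,\bar y$ or $P\,(c\,\bar x)\,\bar y$, where $\bar x,\bar y$ are possibly empty lists of variables. The term $c\,\bar x$ may be a partial application. A *clause* is an implicitly universally quantified formula
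$$G\Rightarrow A_1\vee\dots\vee A_m\qquad(m\ge0)$$
subject to three conditions:

- each $A_i$ is a head;
- no variable occurs twice in the list $A_1,\dots,A_m$;
- every free variable of $G$ occurs in that list.

The clause is *Horn* if $m\le1$. An *instance* $N$ is a signature together with a finite set of clauses. It is *quantifier-free* if all its bodies are. Its size $|N|$ includes all types, written out in full.

The third condition loses nothing, since any other variable can be existentially quantified in the body.

### 2.1 Semantics and decision problem

**Definition 2.3 (Term semantics).** An *interpretation* is a set $M$ of closed atoms. For a closed goal, $M\models G$ is defined as usual, with quantifiers ranging over the closed terms of the appropriate type. We call $M$ a *model* of $N$ if, for every clause and every substitution $\theta$ of closed terms for its free variables, $M\models G\theta$ implies $A_i\theta\in M$ for some $i$. The instance is *satisfiable* if it has a model.

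An input in the sense of JJR consists of definite clauses $D$ and a closed goal $G$. Their proof system has introduction rules for $\mathsf{true}$, $\wedge$ and $\exists$, and a rule that infers an instance of a head from the corresponding instance of its body. With closed substitution terms, it derives exactly the goals that hold in the least model of $D$. Hence $D\vdash G$ if and only if $D\cup\{G\Rightarrow\mathsf{false}\}$ is unsatisfiable.

### 2.2 Stratification by modes and rank

A predicate is *matched* in $N$ if it occurs in a head of the form $P\,(c\,\bar x)\,\bar y$. A *mode* is a type $\gamma\to\sigma_1\to\dots\to\sigma_k\to o$ with $k\ge0$. The *modes of $N$* are the types of its matched predicates.

**Definition 2.4 (Dependency graph).** The graph of a set $\mathcal M$ of modes has all types as vertices, and the following edges:

- an *argument edge* from $\sigma\to\tau$ to $\sigma$;
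- a *result edge* from $\sigma\to\tau$ to $\tau$;
- a *parameter edge* from $\gamma$ to each $\sigma_i$, for each mode $\gamma\to\sigma_1\to\dots\to\sigma_k\to o$ in $\mathcal M$.

An instance is *acyclic* if the graph of its modes is acyclic. In that case, the *rank* of a type is the largest number of non-result edges on a path starting from it. This is finite, because only finitely many types are reachable. The *rank* and the *order* of $N$ are the largest rank and the largest order of the type of a symbol.

We call $N$ *monadic* if it has no mode other than $\iota\to o$. Its unmatched predicates may still have any type. Monadic instances have no parameter edges, so they are acyclic and their rank equals their order. They include all HOMSL($\omega$) instances.

An *MSL($n$) instance*, Horn or not, is one whose predicates all have type $\iota\to o$ and whose constructors have order at most $n$.

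### 2.3 Example: blame and closures

Suppose that $\mathsf V\,t$ says that evaluating $t$ causes an error, and let $\mathsf{fun}:(\iota\to\iota)\to\iota$. The clause
$$\mathsf V\,(f\,x)\Rightarrow\mathsf{Blame}\,(\mathsf{fun}\,f)\vee\mathsf{Blame}\,x$$
requires each failing call to be blamed on the function or on its argument. The heads have disjoint variables, but the body relates them.

Parameters allow a relation to be defined by cases on a closure:
$$(\exists z.\ \mathsf{Maps}\,g\,x\,z\wedge\mathsf{Maps}\,f\,z\,y)\Rightarrow\mathsf{Maps}\,(\mathsf{comp}\,f\,g)\,x\,y.$$
The parameter edges go from $\iota\to\iota$ to $\iota$, so the graph is acyclic.

Parameters also express some deep heads. JJR [Section 4.1] observe that resolution can leave their class by producing $\mathsf Q\,(\mathsf g\,(\mathsf h\,y)\,x)$, with $\mathsf h\,y:\iota\to\iota$ and $x:\iota$. We can replace that head by $\mathsf Q'\,(\mathsf h\,y)\,x$ and add $\mathsf Q'\,z\,x\Rightarrow\mathsf Q\,(\mathsf g\,z\,x)$. The graph is again acyclic.

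*Remark.* Disjointness of the heads is essential. Together with $(\exists x.\,P\,x\wedge P'x)\Rightarrow\mathsf{false}$, the formula $P\,x\vee P'x$ makes $P'$ the complement of $P$. Any Horn clause $G\Rightarrow P\,t$ could then be written as $(\exists\bar x.\,G\wedge P'\,t)\Rightarrow\mathsf{false}$, giving undecidability already at first order.

## 3 From Models to Type Environments

Throughout this section, $N$ is acyclic. An interpretation is *regular* if a finite tree automaton recognises it, reading application as a binary symbol.

**Theorem 3.1 (Regularity).** An acyclic instance has finitely many minimal models. Each is regular, and every model contains one.

### 3.1 Normalising the instance

Let $\mathcal T$ consist of the types of the symbols and all their subexpressions. This finite set is closed under the edges of the graph. We make two changes that preserve the signature, the modes and the models.

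First, a quantifier over a type outside $\mathcal T$ has an empty range. We replace the quantified subformula by $\mathsf{true}$ or $\mathsf{false}$ accordingly. All remaining terms have types in $\mathcal T$.

Second, suppose that a clause has a head $P\,y\,\bar y$ with $P$ matched. We replace the clause by its instances under $y:=c\,\bar x$, one for each constructor $c$ that gives the right type, with $\bar x$ fresh. Every closed term of a constructor type has the form $c\,\bar t$, so the closed instances are unchanged.

Repeating this gives at most exponentially many clauses, each of size polynomial in the original $|N|$. Every head is now either $P\,(c\,\bar x)\,\bar y$, or $P\,\bar y$ with $P$ unmatched.

### 3.2 Types and environments

**Definition 3.2 (Strict types).** For $\tau\in\mathcal T$, define the set $S_\tau$ of *strict types* and its powerset $D_\tau$ by induction along the graph. The strict types are exactly the following:

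- $\star\in S_o$;
- $(d\to b)\in S_{\sigma\to\tau}$, for $d\in D_\sigma$ and $b\in S_\tau$;
- $P\langle d_1,\dots,d_k\rangle\in S_\gamma$, for each matched $P:\gamma\to\sigma_1\to\dots\to\sigma_k\to o$ and all $d_i\in D_{\sigma_i}$.

Acyclicity makes this definition well founded, and all the sets are finite. An element of $D_\tau$ is read as an intersection. We abbreviate $d_1\to\dots\to d_j\to b$ to $\bar d\to b$.

An *environment* $\Gamma$ assigns an element $\Gamma(\xi)\in D_\tau$ to each symbol $\xi:\tau$. On matched predicates, we require the fixed value
$$\Gamma(P)=\{\,d\to\bar e\to\star\ \mid\ P\langle\bar e\rangle\in d\,\}.$$
We also regard $\Gamma$ as the set of *typings* $\xi::b$ with $b\in\Gamma(\xi)$.

A *valuation* $\eta$ maps variables of type $\tau$ into $D_\tau$. Put $d\cdot e=\{b\mid(e\to b)\in d\}$, and evaluate terms by
$$[\![x]\!]_\eta=\eta(x),\qquad[\![\xi]\!]_\eta=\Gamma(\xi),\qquad[\![s\,t]\!]_\eta=[\![s]\!]_\eta\cdot[\![t]\!]_\eta.$$
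Write $\Gamma,\eta\models A$ if $\star\in[\![A]\!]_\eta$. Extend this to goals, letting quantifiers of type $\tau$ range over the *definable values*
$$\mathrm{Def}_\Gamma(\tau)=\{[\![t]\!]\mid t:\tau\text{ closed}\}.$$

The environment determines the interpretation
$$M_\Gamma=\{A\text{ closed}\mid\star\in[\![A]\!]\}.$$
This is regular, since a bottom-up automaton can compute the type and value of each subterm. Induction on $G$ gives, for every closed substitution $\theta$,
$$M_\Gamma\models G\theta\iff\Gamma,[\![\theta]\!]\models G,\tag{1}$$
where $[\![\theta]\!](x)=[\![\theta(x)]\!]$.

Each head $A$ and valuation $\eta$ determine a typing $\mathrm{ty}(A,\eta)$:
$$\begin{aligned}
\mathrm{ty}(P\,\bar y,\eta)&=\big(P::\eta(\bar y)\to\star\big),\\
\mathrm{ty}(P\,(c\,\bar x)\,\bar y,\eta)&=\big(c::\eta(\bar x)\to P\langle\eta(\bar y)\rangle\big).
\end{aligned}$$
After normalisation, the subject of this typing is never a matched predicate. Unfolding application, and using the fixed value of $\Gamma(P)$ in the second case, gives
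$$\Gamma,\eta\models A\iff\mathrm{ty}(A,\eta)\in\Gamma.\tag{2}$$

### 3.3 Types as properties of terms

**Definition 3.3 (Realisation).** Fix an interpretation $M$. For closed terms, define by induction along the graph:
$$\begin{aligned}
t\Vdash\star&\iff t\in M,\\
t\Vdash d\to b&\iff t\,u\Vdash b\text{ for all }u\Vdash d,\\
t\Vdash P\langle\bar d\rangle&\iff P\,t\,\bar u\in M\text{ for all }\bar u\Vdash\bar d,\\
t\Vdash d&\iff t\Vdash b\text{ for all }b\in d.
\end{aligned}$$
The relation extends pointwise to lists and substitutions. A typing $\xi::b$ is *valid in $M$* if $\xi\Vdash b$. An environment is valid in $M$ if all its typings are.

The fixed typings of a matched predicate are valid in every $M$. Indeed, if $t\Vdash d$, $P\langle\bar e\rangle\in d$ and $\bar u\Vdash\bar e$, then $P\,t\,\bar u\in M$.

Since the variables of a head $A$ are distinct, the definition also gives
$$\mathrm{ty}(A,\eta)\text{ is valid in }M\iff A\theta\in M\text{ for all }\theta\Vdash\eta,\tag{3}$$
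where $\theta$ and $\eta$ are restricted to the variables of $A$.

**Lemma 3.4 (Soundness).** Let $\Gamma$ be valid in $M$, and let $\theta\Vdash\eta$. For terms $t$ and goals $G$ whose free variables lie in the domain of $\theta$:

1. $t\theta\Vdash[\![t]\!]_\eta$;
2. if $\Gamma,\eta\models G$, then $M\models G\theta$.

In particular, $M_\Gamma\subseteq M$.

*Proof.* Part 1 is by induction on $t$. Variables and symbols are covered by the hypotheses. If $b\in[\![s\,u]\!]_\eta$, then $([\![u]\!]_\eta\to b)\in[\![s]\!]_\eta$. By induction, $s\theta$ realises this strict type and $u\theta\Vdash[\![u]\!]_\eta$. Hence $(s\,u)\theta\Vdash b$.

Part 2 is by induction on $G$. Atoms follow from part 1, and the propositional cases are immediate. For quantifiers, part 1 gives $u\Vdash[\![u]\!]$ for every closed $u$. By induction, therefore,
$$\Gamma,\eta[x\mapsto[\![u]\!]]\models G'\quad\text{implies}\quad M\models G'(\theta[x\mapsto u]).$$
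For $\exists x.G'$, apply this to a term $u$ that defines the witness. For $\forall x.G'$, apply it to every $u$. ∎

### 3.4 Saturated environments

**Definition 3.5 (Saturation).** A *violation* of $\Gamma$ consists of a clause $G\Rightarrow A_1\vee\dots\vee A_m$ and a valuation $\eta$ of its head variables, such that $\Gamma,\eta\models G$ and no $\mathrm{ty}(A_i,\eta)$ belongs to $\Gamma$. An environment without violations is *saturated*.

**Proposition 3.6.** If $\Gamma$ is saturated, then $M_\Gamma$ is a model. Conversely, every model contains $M_\Gamma$ for some saturated $\Gamma$.

*Proof.* Let $\Gamma$ be saturated, and suppose that $M_\Gamma\models G\theta$ for the body of a clause. By (1) and saturation, $\mathrm{ty}(A_i,[\![\theta]\!])\in\Gamma$ for some $i$. By (2) and (1), $A_i\theta\in M_\Gamma$.

Now let $M$ be a model. For every symbol other than a matched predicate, put $\Gamma(\xi)=\{b\mid\xi\Vdash b\}$. Then $\Gamma$ is valid in $M$, so $M_\Gamma\subseteq M$.

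Suppose that a clause and a valuation $\eta$ violate $\Gamma$. By the choice of $\Gamma$, no $\mathrm{ty}(A_i,\eta)$ is valid in $M$. By (3), for each $i$ there is a substitution $\theta_i\Vdash\eta$ on the variables of $A_i$ with $A_i\theta_i\notin M$.

The heads have disjoint variables, so $\theta=\theta_1\cup\dots\cup\theta_m$ is a substitution. It covers the free variables of $G$, and $\theta\Vdash\eta$. Lemma 3.4 gives $M\models G\theta$, although no $A_i\theta$ lies in $M$. This contradicts the assumption that $M$ is a model. The argument includes the case $m=0$, where $\theta$ is empty. ∎

*Proof of Theorem 3.1.* The interpretations $M_\Gamma$ with $\Gamma$ saturated form a finite family of regular models, and every model contains one of them. The minimal members of this family are therefore exactly the minimal models. ∎

## 4 The Decision Procedure and Its Complexity

Put $\exp_0(x)=x$ and $\exp_{n+1}(x)=2^{\exp_n(x)}$. The classes $n$-EXPTIME and $n$-NEXPTIME allow time $\exp_n(p(x))$ for polynomials $p$. Hardness refers to polynomial-time many-one reductions.

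**Theorem 4.1 (Decidability and complexity).** Satisfiability of acyclic instances is decidable. For each fixed $n\ge1$, its restriction to instances of rank at most $n$ is

1. $n$-NEXPTIME-complete in general;
2. $n$-EXPTIME-complete for Horn instances.

Both lower bounds hold for quantifier-free MSL($n$) instances with two predicates and conjunctive bodies. The first needs only one non-Horn clause.

In particular, the same classifications hold for monadic instances of order at most $n$. Since $n$-EXPTIME is closed under complement, provability in order-$n$ HOMSL($\omega$) is $n$-EXPTIME-complete.

### 4.1 Counting types

**Lemma 4.2.** For each $r\ge0$ there is a polynomial $p_r$ such that $|S_\tau|\le\exp_r(p_r(|N|))$ whenever $\tau\in\mathcal T$ has rank at most $r$.

*Proof.* A strict type for $\tau$ has the form $\bar d\to\star$ or $\bar d\to P\langle\bar e\rangle$, where both lists have length at most $|N|$. Fix the length of $\bar d$ and the final symbol. Each entry of either list then ranges over some $D_\sigma$, where $\sigma$ is reached from $\tau$ by result edges followed by one other edge. Thus $\sigma$ has rank less than $r$.

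For $r=0$, both lists are empty and $|S_\tau|\le|N|+1$. For $r>0$, induction gives
$$|S_\tau|\le(|N|+1)^2\cdot\exp_r(p_{r-1}(|N|))^{2|N|},$$
which has the required form. ∎

### 4.2 Decision procedure

Let $N$ have rank at most $n$. Call a quantity *$n$-exponential* if it is bounded by $\exp_n$ of a polynomial in the original $|N|$. Since $n\ge1$, a polynomial power of such a bound is again such a bound.

**Finding a violation.** By Lemma 4.2, values and environments have $n$-exponential size as bit vectors. The type $\sigma$ of an argument of a symbol has rank less than $n$, so $D_\sigma$ has $n$-exponentially many elements.

Every definable value has the form $\Gamma(\xi)\cdot d_1\cdots d_j$, where each $d_i$ lies in such a set $D_\sigma$. Hence there are only $n$-exponentially many definable values, even at types of rank $n$. We compute them by closing the values of the symbols under well-typed application.

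A body has polynomial size and its quantifiers range over these values, so it can be evaluated in $n$-exponential time. Each head variable is an argument of a symbol, so each clause has $n$-exponentially many valuations. There are at most exponentially many clauses. We can therefore find a violation, or establish that none exists, in deterministic $n$-exponential time.

**The general case.** Guess an environment and check that it is saturated. This is correct by Proposition 3.6. Enumerating the environments gives a single decision procedure for all acyclic instances.

**The Horn case.** Start with the environment that contains only the fixed typings, and repeat the following step.

- If there is no violation, report that $N$ is satisfiable.
- If a clause with no head is violated, report that $N$ is unsatisfiable.
- Otherwise, choose a violation $(G\Rightarrow A,\eta)$ and add $\mathrm{ty}(A,\eta)$ to $\Gamma$.

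Each repetition adds a new typing, so the total time is $n$-exponential.

The invariant is that $\Gamma$ is valid in every model $M$ of $N$. To see that it is preserved, let $\Gamma,\eta\models G$ and $\theta\Vdash\eta$. Lemma 3.4 gives $M\models G\theta$, and so $A\theta\in M$. By (3), the added typing is valid.

A report of satisfiability is correct by Proposition 3.6. If $G\Rightarrow\mathsf{false}$ is violated, the invariant and Lemma 3.4 show that every model satisfies $G$, so no model exists. This proves the upper bounds.

### 4.3 Lower bounds

Order-$n$ Horn clauses can compute with numbers below $\exp_n(\ell)$, represented by terms of order $n-1$. Two predicates $\mathsf B_0,\mathsf B_1$ say that a term has Boolean value $0$ or $1$.

To simulate nondeterminism, we must guess a bit $\mathsf w\,x$ for every number $x$. The formula $\mathsf B_0(\mathsf w\,x)\vee\mathsf B_1(\mathsf w\,x)$ is unsuitable for two reasons. It repeats a variable, and it permits different guesses for different terms that represent the same number. The clause
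$$\mathsf B_1(\mathsf{eq}_n\,x\,y)\Rightarrow\mathsf B_0(\mathsf w\,x)\vee\mathsf B_1(\mathsf w\,y)\tag{4}$$
solves both problems, where $\mathsf{eq}_n$ tests numerical equality. If one representative of a number fails to receive $0$, then every representative must receive $1$. Appendix A gives the full reduction.

## 5 The Limit of Non-Monadic Matching

Acyclicity was introduced to keep the sets $S_\tau$ finite. We now show that no weaker condition on the set of permitted modes gives decidability.

**Theorem 5.1 (Dichotomy).** Let $\mathcal M$ be a set of modes containing $\iota\to o$. Consider the instances, over arbitrary signatures, whose modes lie in $\mathcal M$. If the graph of $\mathcal M$ is acyclic, their satisfiability is decidable. Otherwise it is undecidable, even for quantifier-free Horn instances.

The first claim follows from Theorem 4.1. For the second, we use a cycle to inspect one counter of a two-counter machine while retaining the other.

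**The cycle.** Argument and result edges lead to smaller types, so any cycle contains a parameter edge. Traverse a cycle twice, and cut it after each non-result edge. This gives types
$$\sigma_0,\sigma_1,\dots,\sigma_k=\sigma_0\qquad(k\ge2\text{ even}).$$
The segment from $\sigma_j$ to $\sigma_{j+1}$ consists of zero or more result edges followed by one other edge. Choose the starting point so that the first segment ends in a parameter edge. Then $\sigma_0$ ends in $\iota$, so it is a constructor type.

**Contexts.** For $0\le j<k$, we form an atom $K_j[z,y]$ with $z:\sigma_j$ and $y:\sigma_{j+1}$. Distinct *padding variables* $\bar w,\bar w',\bar w''$ fill the other positions.

- If the segment ends in a parameter edge, let $K_j=P_j\,(z\,\bar w)\,\bar w'\,y\,\bar w''$. Here $P_j$ is fresh, and its type is the mode responsible for that edge.
- If it ends in an argument edge and $\sigma_j$ is a constructor type, let $K_j=P_j\,(z\,\bar w\,y\,\bar w')$, with $P_j:\iota\to o$ fresh.
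- If it ends in an argument edge and $\sigma_j$ is a predicate type, let $K_j=z\,\bar w\,y\,\bar w'$.

For any symbol $p:\sigma_0\to\sigma_j$, the atom $K_j[p\,x,y]$ is a head, and it uses no mode outside $\mathcal M$. In the third case $p$ is a predicate, and otherwise it is a constructor. Whenever $K_j$ occurs in a body, we replace its padding variables by fresh symbols of the same types.

**The machine.** Halting from two zero counters is undecidable [Minsky 1967]. By allowing an instruction that swaps the counters, we may assume that increments and tests act on the first counter.

Take constructors $\mathsf s,\mathsf z:\sigma_0\to\sigma_0$ and $\mathsf e:\sigma_0$, and represent the number $i$ by $\mathsf s^i(\mathsf z\,\mathsf e)$. Give each state a predicate of type $\sigma_0\to\sigma_0\to o$. For a state $Q$ with successors $Q',Q''$, use the following implications:
$$\begin{array}{ll}
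\text{halt:}&\mathsf{true}\Rightarrow Q\,x\,y\\
\text{increment:}&Q'\,(\mathsf s\,x)\,y\Rightarrow Q\,x\,y\\
\text{swap:}&Q'\,y\,x\Rightarrow Q\,x\,y\\
\text{test and decrement:}&Q'\,x\,y\Rightarrow Q\,(\mathsf s\,x)\,y,\qquad Q''\,(\mathsf z\,x)\,y\Rightarrow Q\,(\mathsf z\,x)\,y.
\end{array}$$
The machine halts if and only if $Q_0\,(\mathsf z\,\mathsf e)\,(\mathsf z\,\mathsf e)$ is derivable, where $Q_0$ is the initial state.

**Eliminating the extra mode.** Only the last two implications can use a mode outside $\mathcal M$. Each has the form $G(x,y)\Rightarrow Q\,(p_0\,x)\,y$.

For each such implication, take separate copies of the predicates $P_j$, and fresh symbols $p_j:\sigma_0\to\sigma_j$ for $0<j<k$. Let $p_k\,a$ stand for $a$. Replace the implication by
$$\begin{aligned}
K_0[x,p_1\,y]&\Rightarrow Q\,x\,y,\\
K_{j+1}[v,p_{j+2}\,a]&\Rightarrow K_j[p_j\,a,v]\qquad(0\le j\le k-2),\\
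G(x,y)&\Rightarrow K_{k-1}[p_{k-1}\,y,x].
\end{aligned}$$

Read these clauses backwards from a closed atom $Q\,t\,u$. The first leads to $K_0[t,p_1u]$, which matches a head only if $t=p_0\,t'$ for some $t'$. Each fresh predicate heads at most one clause, so the remaining steps are forced. They lead to $K_j[p_j\,u,p_{j+1}\,t']$ for odd $j$ and to $K_j[p_j\,t',p_{j+1}\,u]$ for even $j$. Since $k$ is even, they end with $K_{k-1}[p_{k-1}\,u,t']$ and then $G(t',u)$.

The replacement therefore preserves the derivability of state atoms. Add the clause $Q_0\,(\mathsf z\,\mathsf e)\,(\mathsf z\,\mathsf e)\Rightarrow\mathsf{false}$. The resulting instance is quantifier-free and Horn, and its modes lie in $\mathcal M$. It is unsatisfiable exactly when the machine halts. ∎

## 6 The Standard Semantics

A *standard structure* interprets $\iota$ by a nonempty set, $o$ by $\{0,1\}$, and arrow types by full function spaces. It assigns a value to each symbol, and variables range over the full domains. In two cases, this gives the same notion of satisfiability as the term semantics.

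**Theorem 6.1 (Agreement).** Let $N$ be monadic, with $p$ matched predicates. Suppose that one of the following holds.

1. $N$ is quantifier-free.
2. All constructors have order at most one, and some closed term has type $\iota$. Every quantifier in a body is an existential, either over $\iota$ or over a predicate type $\rho$ for which $N$ contains a clause $\mathsf{true}\Rightarrow\mathsf{Univ}_\rho\,\bar y$ with $\mathsf{Univ}_\rho:\rho$.

Then $N$ has a standard model if and only if it has a term model. In that case it has a standard model with at most $2^p$ individuals.

Consequently, both classifications of Theorem 4.1 hold under the standard semantics for quantifier-free monadic instances of order at most $n$.

Theorem 2.4 of JJR asserts agreement for all HOMSL($\omega$) instances with *adequate* signatures. Adequacy requires the relevant constructor types to be inhabited and universal predicates to be present. For a counterexample, take $\mathsf a:\iota$, $\mathsf f:\iota\to\iota$ and $\mathsf c:(\iota\to\iota)\to\iota$, with the clauses
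$$\mathsf{true}\Rightarrow P\,\mathsf a,\qquad\qquad P\,(y\,\mathsf a)\Rightarrow Q\,(\mathsf c\,y).$$
Every standard model satisfies $\exists x{:}\iota.\,Q\,x$, because $y$ can be the identity function. But $\mathsf f$ is the only closed term of type $\iota\to\iota$, and $P\,(\mathsf f\,\mathsf a)$ is not derivable. So the goal is not provable, and adding universal predicates does not change this.

The next theorem shows that no effective proof system can close the gap.

**Theorem 6.2 (Undecidability).** Satisfiability in full second-order logic many-one reduces to standard satisfiability of Horn MSL(2) instances. These instances need only one quantifier in their bodies, an existential over $\iota$.

Second-order validity is not recursively enumerable, so neither is standard entailment for Horn MSL(2). The same holds for adequate signatures, since adding fresh symbols and universal predicates preserves standard satisfiability. This does not affect the decidability of provability. Appendix B proves both theorems.

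## 7 Conclusion and Related Work

Under the term semantics, higher-order MSL remains decidable with variable-disjoint disjunctions of heads and with any acyclic set of modes. At rank $n\ge1$, satisfiability is $n$-NEXPTIME-complete, and its Horn fragment is $n$-EXPTIME-complete. Our procedures enumerate types, so practical algorithms for the enlarged class remain to be developed.

**First-order MSL.** Teucke and Weidenbach [2017] proved the non-Horn first-order fragment decidable by ordered resolution. We take the disjointness condition on heads from their work. By Herbrand's theorem, the case $n=1$ of Theorem 4.1 shows that their fragment, without equations or dismatching constraints, is NEXPTIME-complete. We know of no earlier determination of that complexity. The first-order Horn case was already known to be EXPTIME-complete [Goubault-Larrecq 2005]. Teucke, Voigt and Weidenbach [2019, Theorem 7] showed that satisfiable first-order Horn MSL sets with $p$ predicates have models of size at most $2^p$. Theorem 6.1 extends that result.

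**Intersection types and recursion schemes.** Finite semantics and intersection types are established tools in higher-order model checking [Aehlig 2007; Kobayashi 2009], as is the saturation of type environments [Broadbent and Kobayashi 2013]. JJR identify their automaton clauses with intersection types, and for monadic instances Definition 3.3 follows that reading. The new ingredients here are the parameterised types $P\langle\bar d\rangle$ and the extraction of a saturated environment from an arbitrary model of disjunctive clauses.

Kobayashi and Ong [2011, Corollary 3.7] proved that checking order-$n$ recursion schemes against trivial alternating automata is $n$-EXPTIME-hard. Given the connection established by JJR, the Horn lower bound should be credited to them. Our proof obtains it directly as a special case.

**Counting at higher types.** Representing large numbers by functions from bit positions to bits is a known technique [Jones 2001]. Charalambidis, Nomikos and Rondogiannis [2019] use it to characterise higher-order Datalog. Charalambidis, Kostopoulos, Nomikos and Rondogiannis [2025] obtain nondeterministic exponential classes from negation under the stable model semantics. Those languages have no function symbols. Our term universe is generally infinite, and nondeterminism comes from the single clause (4).

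**Higher-order constrained Horn clauses.** Ong and Wagner [2019] prove refutational completeness for higher-order Horn clauses under the standard semantics. Their higher-type variables range over relations, whereas Theorem 6.2 uses variables ranging over functions into individuals. The two results are therefore compatible.

## A Supporting Material for Section 4

We prove the lower bounds of Theorem 4.1. Fix $n\ge1$ and a language $L$ in $n$-NEXPTIME.

### A.1 The reduction

**The machine.** Move the nondeterministic choices of a machine for $L$ onto a separate track. This gives a deterministic one-tape verifier and a polynomial $\ell=\ell(|u|)\ge1$ with the following properties, where $K=\exp_n(\ell)>|u|$.

- The verifier starts on cell $0$, with the input $u$ on one track and a string $W\in\{0,1\}^K$ on another.
- It stays within cells $0,\dots,K-1$ and halts on cell $0$ in fewer than $K$ steps. Its configuration then remains unchanged.
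- We have $u\in L$ if and only if it accepts for some $W$.

Encode a cell, including the state if the head is there, by a fixed number of bits. Let the first bit indicate the accepting state. Bit $r$ of cell $q$ at time $t+1$ is a fixed Boolean function $\delta_r$ of cells $q-1,q,q+1$ at time $t$. These positions may be taken modulo $K$, since the head never crosses the boundary. At time $0$, bit $r$ is given by a polynomial-size Boolean formula $\mathrm{init}_r$ in $W(q)$ and the tests $q=0,\dots,q=|u|$.

**Booleans.** Take predicates $\mathsf B_0,\mathsf B_1:\iota\to o$ and constructors $0,1:\iota$ and $\mathsf{if}:\iota\to\iota\to\iota\to\iota$. For $b\in\{0,1\}$, include
$$\begin{gathered}
\mathsf{true}\Rightarrow\mathsf B_b\,b,\\
\mathsf B_1\,x\wedge\mathsf B_b\,y\Rightarrow\mathsf B_b(\mathsf{if}\,x\,y\,z),\qquad
\mathsf B_0\,x\wedge\mathsf B_b\,z\Rightarrow\mathsf B_b(\mathsf{if}\,x\,y\,z).
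\end{gathered}$$
An *equation* $f\,\bar x=t$ at type $\iota$ abbreviates the two clauses $\mathsf B_b\,t\Rightarrow\mathsf B_b(f\,\bar x)$. We define constructors for the Boolean connectives by nonrecursive equations using $\mathsf{if}$. Boolean formulas then become terms of linear size.

**Numerals.** A level-1 numeral is a tuple of $\ell$ bits. A level-$(j+1)$ numeral is any function from level-$j$ numerals to bits. Binary notation identifies the level-$j$ numerals with $0,\dots,\exp_j(\ell)-1$.

In the syntax, a level-1 variable or term stands for $\ell$ variables or terms of type $\iota$. Likewise, a symbol with a level-1 result stands for $\ell$ symbols. Level-$j$ numerals thus have types of order $j-1$.

At level 1, Boolean formulas of polynomial size define the extreme values $\mathsf{zero}_1,\mathsf{max}_1$, the equality test $\mathsf{eq}_1$, and the cyclic successor and predecessor $\mathsf{inc}_1,\mathsf{dec}_1$. For $1\le j<n$, let $x,y$ have level $j+1$ and let $i$ have level $j$. Write $i^-$ for $\mathsf{dec}_j\,i$, and define
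$$\begin{aligned}
\mathsf{zero}_{j+1}\,i&=0,\qquad\qquad\mathsf{max}_{j+1}\,i=1,\\
\mathsf{low}_{j+1}\,x\,y\,i&=\mathsf{if}\ (\mathsf{eq}_j\,i\,\mathsf{zero}_j)\ 1\ \big(\mathsf{and}\ (\mathsf{iff}\,(x\,i^-)\,(y\,i^-))\ (\mathsf{low}_{j+1}\,x\,y\,i^-)\big),\\
\mathsf{eq}_{j+1}\,x\,y&=\mathsf{and}\ (\mathsf{iff}\,(x\,\mathsf{max}_j)\,(y\,\mathsf{max}_j))\ (\mathsf{low}_{j+1}\,x\,y\,\mathsf{max}_j),\\
\mathsf{inc}_{j+1}\,x\,i&=\mathsf{xor}\ (x\,i)\ (\mathsf{low}_{j+1}\,x\,\mathsf{max}_{j+1}\,i),\\
\mathsf{dec}_{j+1}\,x\,i&=\mathsf{xor}\ (x\,i)\ (\mathsf{low}_{j+1}\,x\,\mathsf{zero}_{j+1}\,i).
\end{aligned}$$
The intended value of $\mathsf{low}_{j+1}\,x\,y\,i$ is $1$ exactly when $x$ and $y$ agree at all positions below $i$. The other symbols then have their evident meanings.

Name the level-$n$ numerals up to $|u|$ by $\mathsf{num}_0=\mathsf{zero}_n$ and $\mathsf{num}_{k+1}=\mathsf{inc}_n\,\mathsf{num}_k$. If $n>1$, both sides of these equations are applied to a variable of level $n-1$.

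**The computation.** Let $\mathsf w$ be a fresh constructor from level-$n$ numerals to $\iota$. For $t,q$ of level $n$, let the superscripts $+$ and $-$ denote $\mathsf{inc}_n$ and $\mathsf{dec}_n$. Define
$$\begin{aligned}
\mathsf{cell}_r\,t\,q=\mathsf{if}\ &(\mathsf{eq}_n\,t\,\mathsf{zero}_n)\\
&\big(\mathrm{init}_r(\mathsf w\,q,\ \mathsf{eq}_n\,q\,\mathsf{num}_0,\dots,\mathsf{eq}_n\,q\,\mathsf{num}_{|u|})\big)\\
&\big(\delta_r(\overline{\mathsf{cell}}\,t^-q^-,\ \overline{\mathsf{cell}}\,t^-q,\ \overline{\mathsf{cell}}\,t^-q^+)\big),
\end{aligned}$$
where $\overline{\mathsf{cell}}$ lists all the bits of a cell. Finally, add clause (4) and
$$\mathsf B_0(\mathsf{cell}_1\,\mathsf{max}_n\,\mathsf{zero}_n)\Rightarrow\mathsf{false}.\tag{5}$$
This is a quantifier-free MSL($n$) instance, computable in polynomial time. Its only non-Horn clause is (4).

### A.2 Correctness

For a string $W$, let $\mathbb B_W$ be the standard structure over $\{0,1\}$ in which $\mathsf B_b$ holds only of $b$. It interprets $\mathsf w$ by $W$, the symbols $\mathsf{cell}_r$ by the computation on $W$, and every other constructor by its intended value.

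Every element of a numeral type is a numeral, so all the equations hold for all arguments. The Boolean clauses and (4) also hold. Clause (5) holds exactly when $W$ is accepted. Thus, if $u\in L$, the closed atoms true in a suitable $\mathbb B_W$ form a model.

Conversely, let $M$ be a model. A closed term $t:\iota$ *represents* a bit $b$ if $\mathsf B_b\,t\in M$. A closed term $t$ of arrow type represents a function $f$ if $t\,s$ represents $f(a)$ whenever $s$ represents $a$. Tuples are treated componentwise. A term may represent several values. The definition and the clauses give three facts.

1. Representation is preserved by application.
2. The term $\mathsf{if}\,s\,t_1\,t_0$ represents $b$ whenever $s$ represents some bit $a$ and $t_a$ represents $b$. Nothing is required of the other branch.
3. For an equation $f\,\bar x=t$, the term $f\,\bar s$ represents every bit that $t[\bar s/\bar x]$ represents.

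We claim that every constructor other than $\mathsf w$ and the $\mathsf{cell}_r$ represents its intended value. This holds for $0$, $1$ and $\mathsf{if}$. Take the remaining constructors in their order of definition. Facts 1 and 3 handle the nonrecursive equations.

For $\mathsf{low}_{j+1}$, use induction on the number represented by its last argument. If that number is zero, the test represents $1$, and fact 2 disregards the recursive branch. Otherwise the test represents $0$ and $i^-$ represents a smaller number, so the induction hypothesis applies. This proves the claim.

Now put $W(k)=0$ if $\mathsf B_0(\mathsf w\,s)\in M$ for every $s$ representing $k$, and put $W(k)=1$ otherwise. In the second case, choose $s$ representing $k$ with $\mathsf B_0(\mathsf w\,s)\notin M$. For every $s'$ representing $k$, we have $\mathsf B_1(\mathsf{eq}_n\,s\,s')\in M$. Clause (4) then gives $\mathsf B_1(\mathsf w\,s')\in M$. Hence $\mathsf w$ represents $W$.

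Induction on the time argument, simultaneously for all $r$ and using fact 2 as before, shows that each $\mathsf{cell}_r$ represents its value in $\mathbb B_W$. If $W$ were rejected, the body of (5) would hold in $M$. So $W$ is accepted, and $u\in L$.

For a language in $n$-EXPTIME, use a deterministic machine without the track $W$, and omit $\mathsf w$ and (4). The same argument gives the Horn lower bound. ∎

## B Supporting Material for Section 6

### B.1 Proof of Theorem 6.1

Given a standard model, let $M$ be the set of closed atoms true in it. The bodies contain no universal quantifier, so a closed instance of a body that holds in $M$ also holds in the standard model. Hence $M$ is a term model.

Conversely, let $M$ be a term model. Let $\Pi_0$ be the set of matched predicates. For closed $t:\iota$, put
$$\mathrm{tp}(t)=\{P\in\Pi_0\mid P\,t\in M\}.$$
Let $U$ consist of the intersections of families of sets $\mathrm{tp}(t)$. In case 1, we allow the empty family, whose intersection is $\Pi_0$. In case 2, we allow only nonempty families. In both cases, $1\le|U|\le2^p$.

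Relate closed terms to elements of the full type hierarchy over $U$ as follows.

- At type $\iota$, $t\succeq v$ means $v\subseteq\mathrm{tp}(t)$.
- At type $o$, $t\succeq v$ means that $v=0$ or $t\in M$.
- At an arrow type, $t\succeq v$ means that $t\,s\succeq v(a)$ whenever $s\succeq a$.

Interpret the symbols, fully applied, by
$$\begin{aligned}
c(\bar v)&=\textstyle\bigcap\{\mathrm{tp}(c\,\bar t)\mid\bar t\succeq\bar v\},\\
P(v)=1&\iff P\in v&&(P\text{ matched}),\\
P(\bar v)=1&\iff P\,\bar t\in M\text{ for all }\bar t\succeq\bar v&&(P\text{ unmatched}).
\end{aligned}$$
In case 2, each individual is related to some term, and constructors take only individuals as arguments. The family in the first line is then nonempty. So $c(\bar v)\in U$ in both cases.

By construction, each symbol is related to its interpretation. Let $\eta$ be a valuation in this structure, and let $\theta\succeq\eta$. Induction on terms shows that $t\theta$ is related to the value of $t$ under $\eta$.

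Induction on goals then shows that, if a body $G$ is true under $\eta$, then $M\models G\theta$. For an existential in case 2, this requires a term related to the witness. Every individual has one, and $\mathsf{Univ}_\rho$ is related to every element of type $\rho$.

Next, if a head $A$ is false under $\eta$, then there is $\theta\succeq\eta$ on its variables with $A\theta\notin M$. For $P\,(c\,\bar x)$, and for $P\,\bar y$ with $P$ unmatched, this follows directly from the interpretation of the symbols. For $P\,y$ with $P$ matched, $\eta(y)$ is an intersection of sets $\mathrm{tp}(t)$ and omits $P$. One of those sets therefore omits $P$, and its term $t$ satisfies $t\succeq\eta(y)$.

Suppose that a clause were false under $\eta$. Choose such a substitution for each head, and combine them using disjointness. The resulting closed instance of the clause would be false in $M$, a contradiction. Hence the structure is a standard model. ∎

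### B.2 Proof of Theorem 6.2

Let $\varphi$ be a second-order sentence. We can decide whether it has a one-element model, and if so we output a fixed satisfiable instance. Otherwise, only structures with at least two elements matter.

**Reduction to disjunctions of equations.** Take fresh constants $\mathsf a,\mathsf b$, intended to be distinct. Replace each relation symbol or variable $R$ by a function symbol or variable $r$, and replace $R(\bar t)$ by $r\,\bar t=\mathsf a$.

Put the sentence in prenex form and Skolemise it, using the axiom of choice. The result is universal, with variables of order at most one and symbols of order at most two. Its matrix is a Boolean combination of equations at type $\iota$.

Put the matrix in conjunctive normal form. With a fresh $\mathsf e:\iota\to\iota\to\iota$, replace each literal $s\ne t$ by $\mathsf e\,s\,t=\mathsf b$, and add
$$\forall x.\ \mathsf e\,x\,x=\mathsf a,\qquad\qquad\forall x\,y.\ x=y\ \vee\ \mathsf e\,x\,y=\mathsf b.$$
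When $\mathsf a\ne\mathsf b$, these axioms can be satisfied, and they force $\mathsf e\,x\,y=\mathsf b$ to be equivalent to $x\ne y$.

We obtain a finite set $E$ of sentences $\forall\bar x.\bigvee_i s_i=t_i$. It has a standard model with $\mathsf a\ne\mathsf b$ exactly when $\varphi$ is satisfiable.

**The Horn instance.** Take predicates $\mathsf A,\mathsf B,\mathsf V:\iota\to o$. For each sentence of $E$, take fresh variables $h_i:\iota\to\iota$ and a fresh constructor $c$, and include
$$\bigwedge_i\big(\mathsf A\,(h_i\,s_i)\wedge\mathsf B\,(h_i\,t_i)\big)\Rightarrow\mathsf V\,(c\,\bar x\,\bar h).\tag{6}$$
The constructor $c$ has order at most two. Also include
$$\begin{gathered}
\mathsf{true}\Rightarrow\mathsf A\,\mathsf a,\qquad\mathsf{true}\Rightarrow\mathsf B\,\mathsf b,\\
\mathsf A\,x\wedge\mathsf B\,x\Rightarrow\mathsf V\,x,\qquad(\exists x{:}\iota.\,\mathsf V\,x)\Rightarrow\mathsf{false}.
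\end{gathered}$$

In a standard model of these clauses, $\mathsf V$ is empty. Hence $\mathsf A$ and $\mathsf B$ are disjoint, and $\mathsf a\ne\mathsf b$. Suppose that all the equations in a sentence of $E$ failed under some valuation. We could then choose each $h_i$ to send $s_i$ to $\mathsf a$ and $t_i$ to $\mathsf b$. The body of (6) would hold, contradicting the emptiness of $\mathsf V$. So the structure satisfies $E$.

Conversely, take a standard model of $E$ with $\mathsf a\ne\mathsf b$. Put $\mathsf A=\{\mathsf a\}$, $\mathsf B=\{\mathsf b\}$ and $\mathsf V=\emptyset$, and interpret the new constructors arbitrarily. Under every valuation, some equation $s_i=t_i$ holds, so the body of (6) is false. The other four clauses also hold. The instance therefore has a standard model exactly when $\varphi$ is satisfiable. ∎
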